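\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Rent}{\mathrm{Rent}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Self-Confirming Markov Information Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask what a designer who knows the dynamics of a linear-quadratic-Gaussian Markov information process can teach agents who do not. The designer uses noiseless linear recommendation rules and falsifies no data. The agents follow recommendations on path, estimate the transition by ridge regression, and treat the current rule as permanent. Their rent is the gain they perceive from deviating. A rule is self-confirming if it is obedient under models that predict correctly while it is followed. When the designer knows the agents' priors, one arbitrarily small, well-timed change to any regular self-confirming rule makes their estimates converge, almost surely, to models under which the new rule is obedient. The cumulative rent from a finite random date on is then $O(\log T)$, even if the rule violates true obedience and the priors are centred on the truth. Conversely, if the rule changes rarely and converges to a nondegenerate limit, sublinear rent forces that limit to be self-confirming, up to a weak second-order condition. When priors are unknown, one policy steers all of them at once, and within the same class of policies the optimal rent for a target that is not truly obedient has order $T/\log^2T$. In a worked evacuation example the designer approaches the first best, which obedient linear-Gaussian policies cannot do.
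\end{abstract}

\section{Introduction}
The recommendations an information designer can make are limited by obedience \cite{kg,bm}. In the Markov information processes of Sezer \cite{sezer}, actions move a persistent state, so whether a recommendation is worth following depends on what an agent believes its action does to that state. When this effect must be estimated, the agent perceives a \emph{rent} from deviating. For linear-quadratic-Gaussian (LQG) primitives, \cite{sezer} bounds the cumulative rent by $O(\log^2T)$ if the policy is obedient under the true dynamics and persistently exciting. There the rent vanishes because the agents learn the truth.

This paper asks what the \emph{designer} gains from knowing the dynamics. The designer's recommendations generate the agents' data. Can it choose which model they learn, and so sustain recommendations that informed agents would reject? A fixed linear rule leaves the effect of actions unidentified, so many false models fit the data. This alone does not help the designer, because the agents' priors select among those models. Varying the rule appears only to reveal the truth.

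We show that the designer can select the model by timing. Knowing the transition, it can recover the past shocks. It waits until they happen to be unusually correlated with the state, and then changes the rule slightly and permanently. The agents attribute the end of the lucky run to the change. Later data never correct them, since the sample from before the change has stopped growing. The change can be calibrated so that each agent's limiting error is exactly the one that makes the new rule obedient.

Part~I (Sections~\ref{sec:model}--\ref{sec:limits}) carries this out for a designer who knows the agents' priors, and proves a converse. Part~II (Sections~\ref{sec:unknown}--\ref{sec:price}) withdraws that knowledge. The same rules can still be approached, but the rent rises from logarithmic to nearly linear, and we determine its order. Throughout we keep the on-path convention of \cite{sezer}: agents obey, and the rent is counterfactual.

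\section{Related Work and Positioning}
Four literatures bear on the question. We take them in turn and indicate what is added to each.

\subsection{Information design and steering of learning agents.}
The model, the Markov Bayes correlated equilibrium (Markov BCE) and the rent are those of \cite{sezer}. Zhang et al.\ \cite{zhang} steer no-regret learners, with vanishing average payments, to equilibria of the true game. Lin and Chen \cite{linchen} show that a principal cannot asymptotically beat its commitment value against a no-swap-regret learner, but sometimes can against a mean-based one. Zhu and Han \cite{zhuhan} move learners in linear-quadratic games by distorting their observations. Our agents fit a correctly specified model to undistorted data, and our targets need not be equilibria of the true game.

\subsection{Self-confirming equilibrium and incomplete learning.}
Our solution concept adapts self-confirming equilibrium \cite{fl,sargent} to dynamic obedience. That a controller may settle on a model which is correct only in closed loop is classical \cite{bv,lr}. Kaji, Kandori and Yamamoto \cite{kky} study persistent misperception by a single, correctly specified Gaussian learner. In these works the limiting belief results from the learner's own behaviour. Here another party selects it, with probability one.

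\subsection{Least squares under adaptive design.}
The closest mathematical antecedent is an example of Lai and Wei \cite{lw}. In a simple regression, they feed past errors into the next covariate at every date, and the estimated slope converges to a wrong value. Khamaru et al.\ \cite{khamaru} and Lattimore \cite{lattimore} use adaptive designs to show that logarithmic factors of the kind in \cite{aps} cannot be removed. The idea of correlating the design with past noise comes from this line, and Part~II operates at the logarithmic level of excitation of the Lai--Wei example. We add that \emph{one} adaptation suffices for exact control of ridge estimates. It does so for several different estimators at once, with regressors generated by the controlled system, and with both the rule and the target belief constrained by obedience.

\subsection{Strategic timing.}
In Spiegler's model of placebo reforms \cite{spiegler}, policy makers exploit mean reversion before a public that credits changes to the latest intervention. Our mechanism has the same intuition, but the attribution is made by least squares on an ever-growing sample. Waiting for an extreme fluctuation is the device of sampling to a foregone conclusion, discussed in \cite{kss}. Our designer cannot stop the sampling, and the conclusion has to survive all later data.

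\section{Contributions}
All results concern noiseless linear rules and the learning agents of Assumption~\ref{ass:learn}.
\begin{itemize}
\item We define the \emph{self-confirming Markov BCE}. For nondegenerate rules with $n$ agents, the $n^2+n$ first-order equations of obedience reduce to $n$ (Proposition~\ref{prop:char}).
\item With known priors, one small reform implements a rule arbitrarily near any regular self-confirming rule, with $O(\log T)$ cumulative rent almost surely (Theorem~\ref{thm:one}).
\item For policies that reform rarely and converge to a nondegenerate rule, sublinear rent requires the same equations and a weak second-order condition (Theorem~\ref{thm:converse}). A little freedom in the final rule is essential (Proposition~\ref{prop:fixed}).
\item With unknown priors, rent of order $T/\log^2T$ is attainable in probability (Theorem~\ref{thm:free}). No policy in the class just described does better against two suitably different priors when its limit requires a false belief (Theorem~\ref{thm:lower}).
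\item We work out an example in which the long-run price of obedience is positive under known dynamics and arbitrarily small under learning (Section~\ref{sec:example}).
\end{itemize}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part I: Teaching Agents with Known Priors}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

\section{The LQG Process with Learning Agents}\label{sec:model}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $e_i$ for a coordinate vector, and $[M;M']$ for vertical stacking. A square matrix is \emph{stable} if its spectral radius is below one. Constants in almost-sure bounds may depend on the path unless they are called deterministic.

\textbf{Primitives.} There are $n$ agents with discount factor $\delta\in(0,1)$. The persistent state $s_t$, the payoff state $\gamma_t$ and the action profile $a_t$ lie in $\R^n$. From a fixed $s_1$,
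\[
s_{t+1}=As_t+C\gamma_t+Ba_t+\varepsilon_t=\theta z_t+\varepsilon_t,
\]
where $\theta=[A\ C\ B]$, $x_t=[s_t;\gamma_t]$ and $z_t=[x_t;a_t]$. The shocks $\gamma_t\sim\mathcal N(0,\Sigma_\gamma)$ and $\varepsilon_t\sim\mathcal N(0,\Sigma_\varepsilon)$ are all independent, with $\Sigma_\gamma,\Sigma_\varepsilon\succ0$. Agent $i$ receives
\[
u_i(s,\gamma,a)=-\Phi_{ii}a_i^2-2\sum_{j\ne i}\Phi_{ij}a_ia_j+2(s_i+\gamma_i)a_i+d_i(a_{-i},\gamma),
\]
where $\Phi_{ii}>0$ and $d_i$ is a quadratic form. The designer knows $\theta$.

\textbf{Timing within date $t$.} Everyone observes $s_t$. The designer announces a \emph{rule} $K_t=[K_t^s\ K_t^\gamma]\in\R^{n\times2n}$, which may depend on the history. Let $\Fcal_t$ denote the history at this point. Then $\gamma_t$ is drawn, and agent $i$ is privately recommended the $i$th entry of $K_tx_t$. At the end of the date $z_t$ becomes public. A \emph{policy} is an adapted sequence $(K_t)$, and a \emph{reform} is a date with $K_t\neq K_{t-1}$. The closed loop of a rule is
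\[
F(K)=[F^s(K)\ F^\gamma(K)]:=\theta[I;K],
\]
and we call $K$ stable if $F^s(K)$ is.

\begin{assumption}[Learning agents]\label{ass:learn}
Agents obey on path, so $a_t=K_tx_t$. Agent $i$ has a \emph{prior} $(\lambda_i,\theta_{0,i})$ with $\lambda_i>0$ and uses the ridge estimate
\[
\hat\theta_{t,i}=\Big(\lambda_i\theta_{0,i}+\sum_{k<t}s_{k+1}z_k^\top\Big)\Lambda_{t,i}^{-1},\qquad \Lambda_{t,i}=\lambda_iI+\sum_{k<t}z_kz_k^\top .
\]
It evaluates a one-shot deviation as if $\hat\theta_{t,i}$ were true and $K_t$ were to be obeyed at all later dates.
\end{assumption}

\textbf{Rent.} Under a rule $K$, a model $\hat\theta=[\hat A\ \hat C\ \hat B]$ matters to agent $i$ only through its closed loop $F=\hat\theta[I;K]$ and its \emph{own effect} $b=\hat Be_i$. If $F^s$ is stable, the perceived continuation value is $s^\top\Pi_is$ plus a constant. Here $\Pi_i=\Pi_i(K,F)$ is the symmetric solution of
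\[
s^\top\Pi_is=u_i(s,0,K^ss)+\delta\,(F^ss)^\top\Pi_i(F^ss)\qquad\text{for all }s.
\]
Let $\ell_i^\top$ be row $i$ of $K^\gamma$. The agent's expectation of $x$ is $P_i(K)x$, where $P_i(K)$ is block diagonal with blocks $I$ and $\Sigma_\gamma\ell_i\ell_i^\top/(\ell_i^\top\Sigma_\gamma\ell_i)$. The second block is zero if $\ell_i=0$. These matrices are bounded uniformly in $K$. Adding $\alpha$ to the recommended action yields the perceived gain $2\alpha h_ix-\alpha^2\varphi_i$, where
\begin{align}
h_i(K,F,b)&:=\big(e_i^\top[I\ I]-e_i^\top\Phi K+\delta b^\top\Pi_iF\big)P_i(K),\label{eq:h}\\
\varphi_i(K,F,b)&:=\Phi_{ii}-\delta b^\top\Pi_ib.\notag
\end{align}
Let $\hat F_{t,i}=\hat\theta_{t,i}[I;K_t]$ and $\hat b_{t,i}=\hat B_{t,i}e_i$. Maximising over $\alpha$ gives the rent of \cite{sezer}, and we define its cumulative version:
\[
\Rent_{t,i}=\frac{\big(h_i(K_t,\hat F_{t,i},\hat b_{t,i})\,x_t\big)^2}{\varphi_i(K_t,\hat F_{t,i},\hat b_{t,i})},\qquad
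\Rcal_T:=\sum_{t\le T}\sum_i\min\{1,\Rent_{t,i}\}.
\]
We set $\Rent_{t,i}=\infty$ if $\hat F^s_{t,i}$ is not stable or $\varphi_i\le0$. The truncation at one strengthens our lower bounds. In our upper bounds $\Rent_{t,i}\to0$, so they hold without truncation from a finite random date on.

\section{Self-Confirming Obedience}
Given $K$ and any $b$, some model has closed loop $F(K)$ and own effect $b$: choose $\hat B$ with $\hat Be_i=b$ and put $[\hat A\ \hat C]=F(K)-\hat BK$. No data generated under $K$ can contradict it.

\begin{definition}[Self-confirming Markov BCE]\label{def:sc}
A stable rule $K$ is \emph{self-confirming} if for each $i$ there is $b_i\in\R^n$ with $h_i(K,F(K),b_i)=0$ and $\varphi_i(K,F(K),b_i)>0$.
\end{definition}

Requiring $b_i=Be_i$ gives a stationary Markov BCE with observed state. Call a stable rule \emph{nondegenerate} if $\Pi_i(K,F(K))F^s(K)$ is invertible for every $i$. Nondegenerate rules form an open set. On it, the $s$-block of $h_i(K,F(K),b)$ equals
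\begin{equation}\label{eq:beta}
\delta\,(b-\beta_i(K))^\top\Pi_iF^s,\qquad\text{where}\quad \beta_i(K)^\top:=\delta^{-1}e_i^\top(\Phi K^s-I)(\Pi_iF^s)^{-1}.
\end{equation}
So $\beta_i(K)$ is the only own effect that can rationalise $K$ for agent $i$. The error the designer must induce is the smooth function
\[
E(K):=[\beta_1(K)\ \cdots\ \beta_n(K)]-B .
\]

\begin{definition}[Regularity]
A nondegenerate self-confirming rule $K^\circ$ with $s$-block $L^\circ$ is \emph{regular} if there is a Lipschitz map $L\mapsto K[L]$, defined near $L^\circ$, such that $K[L^\circ]=K^\circ$ and $K[L]$ is self-confirming with $s$-block $L$.
\end{definition}

\begin{proposition}[Characterisation]\label{prop:char}
Let $\Psi(K):=I-\Phi K^\gamma-(I-\Phi K^s)F^s(K)^{-1}F^\gamma(K)$. A nondegenerate rule is self-confirming if and only if, for every $i$,
\begin{equation}\label{eq:sc}
e_i^\top\Psi(K)\Sigma_\gamma\ell_i=0\qquad\text{and}\qquad\varphi_i(K,F(K),\beta_i(K))>0 .
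\end{equation}
Such a rule is regular if either (i) the $n$ equations in \eqref{eq:sc} have a Jacobian of rank $n$ with respect to $K^\gamma$, or (ii) $C=A$ and $K^\gamma=K^s$. In case (ii) the equations hold automatically.
\end{proposition}
\begin{proof}
By \eqref{eq:beta} we must take $b_i=\beta_i(K)$. The $\gamma$-block of the bracket in \eqref{eq:h} is then $e_i^\top\Psi(K)$. Its product with the second block of $P_i(K)$ vanishes exactly when $e_i^\top\Psi(K)\Sigma_\gamma\ell_i=0$. Nondegeneracy and the inequalities in \eqref{eq:sc} are open conditions, so (i) follows from the implicit function theorem. For (ii) take $K[L]=[L\ L]$, which has $F^\gamma=F^s$ and $\Psi=0$.
\end{proof}

\begin{remark}[What false beliefs add]
True obedience also imposes $E(K)=0$, which is a system of $n^2$ equations in the $n^2$ entries of $K^s$. Near a regular self-confirming rule the state feedback $K^s$ is unconstrained.
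\end{remark}

For the constructions, fix a regular $K^\circ$ and $\eta>0$. Let $\Kcal$ be the image under $K[\cdot]$ of a closed ball around $L^\circ$. Take the ball so small that all $K\in\Kcal$ are nondegenerate and within $\eta$ of $K^\circ$, and all $F^s(K)$ are contractions in one common norm. On $\Kcal$ the map $E$ is Lipschitz. The bracket in \eqref{eq:h} is smooth, $P_i$ is bounded and $\Kcal$ is compact. Hence there is $c>0$ such that, whenever $K_t\in\Kcal$,
\begin{equation}\label{eq:local}
\omega:=\|\hat F_{t,i}-F(K_t)\|+|\hat b_{t,i}-\beta_i(K_t)|\le c\quad\Longrightarrow\quad\Rent_{t,i}\le\omega^2|x_t|^2/c .
\end{equation}

\section{Luck and Least Squares}
Let $t_j=2^j$ for $j\ge0$, and call the dates $t_j\le t<t_{j+1}$ \emph{block $j$}. A policy is \emph{dyadic} if it takes values in $\Kcal$ and is constant on blocks. Define
\[
X_t=\sum_{k<t}x_kx_k^\top,\qquad W_t=\sum_{k<t}\varepsilon_kx_k^\top,\qquad Y_j=\frac{W_{t_j}}{\sqrt{t_j}},\qquad Z_j=\max_{t_j\le t\le t_{j+1}}\frac{\|W_t\|}{\sqrt{t_j}}.
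\]
The matrix $Y_j$ measures accumulated luck. The designer can compute it because it knows $\theta$.

\begin{lemma}[Recurrence of luck]\label{lem:luck}
There is a deterministic $\mu\ge1$ such that every dyadic policy has the following properties.
\begin{enumerate}
\item[(i)] Almost surely $|x_t|^2=O(\log t)$, and for all large $j$ we have $X_{t_{j+1}}-X_{t_j}\succeq t_jI/\mu$ and $\|X_{t_j}\|\le\mu t_j$.
\item[(ii)] $\sup_j\E Z_j^4<\infty$. Almost surely $Z_j^2=o(j)$ and $\sum_{j\le m}Z_j^2=O(m)$.
\item[(iii)] For each nonempty open $\mathcal O\subset\R^{n\times2n}$ there is a deterministic $q>0$ such that $\{j:Y_j\in\mathcal O\}$ almost surely has lower density at least $q$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof $c$ denotes deterministic constants.

(i) By the common contraction, $|s_t|$ is bounded by a constant plus a geometrically weighted sum of the norms of past shocks. So every moment of $x_t$ is bounded in $t$, and $|x_t|^2=O(\log t)$. Let $\Sigma(K)$ be the stationary covariance of $x$ under $K$. It is continuous on $\Kcal$ and at least $\diag(\Sigma_\varepsilon,\Sigma_\gamma)$. Given $\Fcal_{t_j}$, the process in block $j$ is a Gaussian autoregression. Its mean, its autocovariances and the distance of its covariance from $\Sigma(K_{t_j})$ decay geometrically, uniformly on $\Kcal$. The formula for Gaussian fourth moments therefore gives
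\begin{equation}\label{eq:gram}
\E\Big[\big\|t_j^{-1}(X_{t_{j+1}}-X_{t_j})-\Sigma(K_{t_j})\big\|^2\ \Big|\ \Fcal_{t_j}\Big]\le c\,(1+|s_{t_j}|^4)/t_j .
\end{equation}
The expectations are summable in $j$, so the difference tends to zero almost surely. This yields $\mu$.

(ii) Let $\zeta_j=t_j^{-1/2}\max_{t_j\le t\le t_{j+1}}\|W_t-W_{t_j}\|$. Since $W$ is a martingale, the inequalities of Doob and Burkholder give
\[
\E[\zeta_j^2\mid\Fcal_{t_j}]\le c(1+|s_{t_j}|^2/t_j),\qquad \E\zeta_j^4\le c.
\]
The strong law for $L^2$-bounded martingale differences then gives $\limsup_m m^{-1}\sum_{j\le m}\zeta_j^2\le c$. Now $Z_0=\zeta_0$ and $Z_j\le Z_{j-1}/\sqrt2+\zeta_j$. By Minkowski's inequality,
\begin{equation}\label{eq:Z}
\sup_j\E Z_j^4\le c,\qquad\limsup_m\frac1m\sum_{j\le m}Z_j^2\le c .
\end{equation}
Also $\sum_{j\ge1}\E Z_j^4/j^2<\infty$, so $Z_j^2=o(j)$.

(iii) By \eqref{eq:Z} and (i) there is a deterministic $r$ such that the indices with $\|Y_j\|\le r$ and $|s_{t_j}|\le j$ have lower density at least $1/2$. We claim that, for some $q>0$, $\Pr(Y_{j+1}\in\mathcal O\mid\Fcal_{t_j})\ge2q$ at all sufficiently large such indices. The martingale strong law then proves (iii).

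Write $Y_{j+1}=(Y_j+\Xi_j)/\sqrt2$ with $\Xi_j=(W_{t_{j+1}}-W_{t_j})/\sqrt{t_j}$. The conditional probability is a function of $(j,Y_j,s_{t_j},K_{t_j})$. If the claim fails, it tends to zero along a sequence of arguments $(j,Y,s,K)$ with $j\to\infty$, $|s|\le j$, $Y\to Y^*$ and $K\to K^*\in\Kcal$. Along this sequence, \eqref{eq:gram} shows that the summed conditional covariance of the terms $\varepsilon_kx_k^\top/\sqrt{t_j}$ of $\Xi_j$ tends in probability to $\Sigma(K^*)\otimes\Sigma_\varepsilon\succ0$. Their fourth moments sum to $O(j^4/t_j)$. By the martingale central limit theorem, $Y_{j+1}$ converges in law to a nondegenerate Gaussian. The lower limit of the probability of the open set $\mathcal O$ is thus positive, a contradiction.
\end{proof}

Next we express the estimate in coordinates suited to a rule $K$. Put $N_K=[-K\ I]$, so that $N_Kz_k=a_k-Kx_k$, and define
\[
S_t(K)=\sum_{k<t}\varepsilon_k(N_Kz_k)^\top,\quad U_t(K)=\sum_{k<t}(N_Kz_k)(N_Kz_k)^\top,\quad V_t(K)=\sum_{k<t}(N_Kz_k)x_k^\top .
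\]
These three sums do not change while $K$ is in force. For an agent with prior $(\lambda,\theta_0)$, let $D=\theta_0-\theta$ and
\begin{gather*}
\tilde S=S_t(K)+\lambda DN_K^\top,\qquad\tilde U=U_t(K)+\lambda N_KN_K^\top,\qquad\tilde V=V_t(K)-\lambda K,\\
\tilde X=X_t+\lambda I,\qquad\tilde W=W_t+\lambda D[I;0].
\end{gather*}

\begin{lemma}[Frozen errors]\label{lem:frozen}
Let $\hat E_t=\hat B_t-B$ and $G_t=\hat\theta_t[I;K]-F(K)$. For every $E\in\R^{n\times n}$,
\begin{equation}\label{eq:normal}
\begin{aligned}
(\hat E_t-E)\big(\tilde U-\tilde V\tilde X^{-1}\tilde V^\top\big)&=\tilde S-E\tilde U-(\tilde W-E\tilde V)\tilde X^{-1}\tilde V^\top,\\
G_t&=(\tilde W-\hat E_t\tilde V)\tilde X^{-1}.
\end{aligned}
\end{equation}
On a path where $K_t=K$ for all large $t$, $\liminf\lambda_{\min}(X_t)/t>0$ and $W_t=o(t)$, the matrix $\tilde S\tilde U^{-1}$ is eventually constant and
\[
\|\hat E_t-\tilde S\tilde U^{-1}\|+\|G_t\|=O\big((1+\|W_t\|)/t\big).
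\]
\end{lemma}
\begin{proof}
We have $\hat\theta_t-\theta=[G_t\ 0]+\hat E_tN_K$ and
\begin{equation}\label{eq:ridge}
(\hat\theta_t-\theta)\Lambda_t=\sum_{k<t}\varepsilon_kz_k^\top+\lambda D.
\end{equation}
Multiplying on the right by $[I;0]$ and by $N_K^\top$ gives $G_t\tilde X+\hat E_t\tilde V=\tilde W$ and $G_t\tilde V^\top+\hat E_t\tilde U=\tilde S$. Eliminating $G_t$ yields \eqref{eq:normal}. For the last claim take $E=\tilde S\tilde U^{-1}$. The matrices $\tilde S$, $\tilde V$ and $\tilde U\succ0$ are eventually constant, while $\tilde X^{-1}=O(1/t)$.
\end{proof}

\section{Implementation by One Reform}
A reform of size $\tau^{-1/2}$ at date $\tau$ changes $S$ by an amount of order one. The designer uses this to set the frozen error.

\begin{theorem}[One reform suffices]\label{thm:one}
Let Assumption~\ref{ass:learn} hold, let $K^\circ$ be a regular self-confirming rule, and let $\eta>0$. For every profile of priors there is a policy that uses $K^\circ$ before a stopping time $\tau$ and a single rule $K_\infty$ from $\tau$ on, such that almost surely:
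\begin{enumerate}
\item[(i)] $\tau<\infty$, $\|K_\infty-K^\circ\|\le\eta$, and $K_\infty$ is self-confirming;
\item[(ii)] $\hat F_{t,i}\to F(K_\infty)$ and $\hat b_{t,i}\to\beta_i(K_\infty)$ for every $i$;
\item[(iii)] $\Rent_{t,i}\to0$ for every $i$, and $\Rcal_T=O(\log T)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Step 1 (waiting).} Let $R$ be a large constant, fixed in Step~3. Let $\tau$ be the first $t_j$ with
\[
\|Y_j-R[I\ 0]\|<1\qquad\text{and}\qquad\|X_{t_j}\|\le\mu t_j .
\]
Lemma~\ref{lem:luck}, applied to the constant policy $K^\circ$, shows that $\tau<\infty$. Write $Y=W_\tau/\sqrt\tau$.

\emph{Step 2 (candidate reforms).} For $H\in\R^{n\times n}$ put
\[
K_H=K\big[L^\circ+H^\top/(R\sqrt\tau)\big],\qquad\Delta=\sqrt\tau\,(K_H-K^\circ).
\]
In this step and the next, bounds are deterministic and uniform over $H$ in a bounded set, as $R\to\infty$. For large $R$ we have $K_H\in\Kcal$ and $\Delta=O(1/R)$, and the $s$-block of $\Delta$ is $H^\top/R$. Since $a_k=K^\circ x_k$ for $k<\tau$,
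\[
S_\tau(K_H)=-Y\Delta^\top=-H+O(1/R),\qquad U_\tau(K_H)=\Delta X_\tau\Delta^\top/\tau=O(1/R^2).
\]

\emph{Step 3 (calibration).} Let $\tilde S_i,\tilde U_i$ be agent $i$'s matrices at date $\tau$ and rule $K_H$. Define a continuous matrix-valued map $f$ column by column:
\[
f(H)e_i=\tilde S_i\tilde U_i^{-1}e_i-E(K_H)e_i .
\]
Let $N=N_{K^\circ}$ and $D_i=\theta_{0,i}-\theta$. Step~2 gives
\[
f(H)e_i=(D_iN^\top-H/\lambda_i)(NN^\top)^{-1}e_i-E(K^\circ)e_i+O(1/R).
\]
The matrix $\Theta=(NN^\top)^{-1}\diag(1/\lambda_1,\dots,1/\lambda_n)$ is invertible. So $f(H)=(H_0-H)\Theta+O(1/R)$ for a deterministic $H_0$ that does not depend on $R$. Fix $R$ so large that $H\mapsto H+f(H)\Theta^{-1}$ is defined on the closed unit ball around $H_0$ and maps it into itself. By Brouwer's theorem $f$ has a zero in this ball. Take the lexicographically least zero $H$, which is a Borel function of $(\tau,W_\tau,X_\tau)$, and set $K_\infty=K_H$. This proves (i).

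\emph{Step 4 (rent).} The resulting policy is dyadic, so Lemmas~\ref{lem:luck} and~\ref{lem:frozen} apply. Because $f(H)=0$, for $t$ in a late block $j$,
\[
\|\hat F_{t,i}-F(K_\infty)\|+|\hat b_{t,i}-\beta_i(K_\infty)|=O\big((1+Z_j)/\sqrt{t_j}\big).
\]
This proves (ii). By \eqref{eq:local}, $\Rent_{t,i}=O\big((1+Z_j^2)|x_t|^2/t_j\big)$, which tends to zero. The sum of $|x_t|^2$ over block $j$ is $O(t_j)$, so the block contributes $O(1+Z_j^2)$ to the rent. Summing over $j\le\log_2T$ with Lemma~\ref{lem:luck}(ii) proves (iii).
\end{proof}

Suppose the designer's payoff is quadratic, and let $J(K)$ be its stationary mean under $K$. By the ergodic theorem, the policy earns the long-run average $J(K_\infty)$. Since $J$ is continuous on stable rules, this is as close to $J(K^\circ)$ as desired.

\begin{remark}[Scope]
The ridge estimate is a Gaussian posterior mean for an agent who does not treat the designer's choice of policy as evidence about $\theta$. The theorem does not cover agents who draw that inference, or who act on their perceived deviations and so create new data. It concerns the long run: the wait for $\tau$ can be very long, and rents before $\tau$ need not be small.
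\end{remark}

\section{The Limits of Teaching}\label{sec:limits}
We now allow arbitrary policies. A path \emph{settles at $K_\infty$} if $K_t\to K_\infty$, the limit is nondegenerate, and the number of reforms up to $T$ is $o(T)$. The last condition is natural for agents who treat the rule as permanent.

We use two results of \cite[Theorem~1 and Lemma~11]{aps}. Suppose each $z_k$ is determined before the scalar noise $\xi_k$, which is conditionally centred and $\sigma$-sub-Gaussian. Then with probability at least $1-p$, for all $t$,
\begin{equation}\label{eq:aps}
\Big|\Lambda_t^{-1/2}\sum_{k<t}z_k\xi_k\Big|^2\le\sigma^2\log\frac{\det(\Lambda_t/\lambda)}{p^2}.
\end{equation}
Also, on every path, $\sum_{t\le T}\min\{1,|\Lambda_t^{-1/2}z_t|^2\}\le2\log\det(\Lambda_{T+1}/\lambda)$.

\begin{lemma}[Rent reveals beliefs]\label{lem:reveal}
Fix a policy, an agent $i$ and its prior, and omit the index $i$ from the estimates. Almost surely on the event that the path settles,
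\begin{equation}\label{eq:self}
\|(\hat\theta_t-\theta)\Lambda_t^{1/2}\|^2=O(\log t).
\end{equation}
Moreover there are $c,c'>0$ and a set $\Tcal$ of dates, of lower density at least $3/4$, along which $\hat F_t-F(K_t)\to0$ and
\begin{equation}\label{eq:reveal}
\sqrt{\Rent_{t,i}}+t^{-1/5}\ \ge\ c\,\frac{\|h_i(K_t,F(K_t),\hat b_t)\|}{1+|\hat b_t|}\ \ge\ c'\min\{1,|\hat b_t-\beta_i(K_t)|\}.
\end{equation}
\end{lemma}
\begin{proof}
Say that a property holds at \emph{most} dates if it fails on a set of density zero.

\emph{Step 1 (growth).} On a settling path the matrices $F^s(K_t)$ are eventually uniform contractions in one norm. So $|z_t|^2=O(\log t)$ and $\log\det\Lambda_t=O(\log t)$. Apply \eqref{eq:aps} to each coordinate of $\varepsilon$, let $p\downarrow0$, and use \eqref{eq:ridge}. This gives \eqref{eq:self}, and hence $|\hat b_t|=O(\sqrt{\log t})$. The second cited bound shows that, for every $\kappa>0$,
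\begin{equation}\label{eq:lev}
|\Lambda_t^{-1/2}z_t|\le\kappa t^{-1/4}\quad\text{at most dates},
\end{equation}
since the exceptions up to $T$ number $O(\sqrt T\log T)$.

\emph{Step 2 (anti-concentration).} Let $\Gcal_t$ be the history just before $\varepsilon_{t-1}$ is drawn. Given $\Gcal_t$, the vector $x_t$ is Gaussian with covariance $\diag(\Sigma_\varepsilon,\Sigma_\gamma)$. Let $H_t$ be any $\Gcal_t$-measurable matrix with $2n$ columns. Projecting on its top singular direction gives $\Pr(|H_tx_t|<\kappa\|H_t\|\mid\Gcal_t)\le c_0\kappa$, with $c_0$ deterministic. By the martingale strong law, almost surely, for all rational $\kappa>0$,
\begin{equation}\label{eq:ball}
\{t:|H_tx_t|<\kappa\|H_t\|\}\quad\text{has upper density at most }c_0\kappa .
\end{equation}

\emph{Step 3 (the closed loop is learned).} Take $H_t=\Lambda_t^{-1/2}[I;K_{t-1}]$, which is $\Gcal_t$-measurable. At most dates $K_t=K_{t-1}$, and then $H_tx_t=\Lambda_t^{-1/2}z_t$. Combining \eqref{eq:lev} with \eqref{eq:ball} and letting $\kappa\downarrow0$ shows that $\|H_t\|\le t^{-1/4}$ at most dates. By \eqref{eq:self}, $\hat F_t-F(K_t)=O(t^{-1/4}\sqrt{\log t})$ at most dates. The same bound holds for $\hat b_t-\hat b_{t-1}$ at most dates, by \eqref{eq:self}, \eqref{eq:lev} and the recursion
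\[
\hat\theta_{t+1}-\hat\theta_t=\big(\varepsilon_t-(\hat\theta_t-\theta)z_t\big)z_t^\top\Lambda_{t+1}^{-1}.
\]

\emph{Step 4 (rent).} Let $\bar h_t=h_i(K_{t-1},F(K_{t-1}),\hat b_{t-1})$, or zero if $K_{t-1}$ is not stable. This row vector is $\Gcal_t$-measurable. By Step~3, at most dates it is within $O(t^{-1/4}\log t)$ of both $h_i(K_t,\hat F_t,\hat b_t)$ and $h_i(K_t,F(K_t),\hat b_t)$. At those dates $\varphi_i(K_t,\hat F_t,\hat b_t)=O((1+|\hat b_t|)^2)$. Let $\Tcal$ consist of the sufficiently late such dates at which $|\bar h_tx_t|\ge\kappa\|\bar h_t\|$, where $c_0\kappa\le1/4$. Its lower density is at least $3/4$ by \eqref{eq:ball}. The first inequality in \eqref{eq:reveal} follows because $|x_t|\,t^{-1/4}\log t=o(t^{-1/5})$. The second follows from \eqref{eq:beta} and the nondegeneracy of $K_\infty$.
\end{proof}

\begin{theorem}[Necessity]\label{thm:converse}
Under Assumption~\ref{ass:learn}, fix any policy and priors. Almost surely, if the path settles at $K_\infty$ and $\liminf_T\Rcal_T/T=0$, then $K_\infty$ satisfies \eqref{eq:sc} with the strict inequalities replaced by weak ones.
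\end{theorem}
\begin{proof}
Fix $i$. Since $\Tcal$ has positive lower density, it contains a sequence of dates along which $\Rent_{t,i}\to0$. Along this sequence \eqref{eq:reveal} gives first $\hat b_t\to\beta_i(K_\infty)$ and then $h_i(K_t,F(K_t),\hat b_t)\to0$. Multiply the latter by the vector $[0;\Sigma_\gamma\ell_i]$ formed from $K_t$. This vector is fixed by $P_i(K_t)$, so the product converges to $e_i^\top\Psi\Sigma_\gamma\ell_i$ evaluated at $K_\infty$, which must vanish. Finite rent implies $\varphi_i(K_t,\hat F_t,\hat b_t)>0$, and passing to the limit gives the weak inequality.
\end{proof}

Theorem~\ref{thm:one} holds for every $\eta>0$. The next result shows that it fails at $\eta=0$.

\begin{proposition}[A final rule fixed in advance]\label{prop:fixed}
Let all agents have the prior $(\lambda,\theta)$. Let $K$ be a deterministic nondegenerate rule, and put $E=E(K)$. Under any policy,
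\[
\Pr\big(K_t=K\text{ eventually, and }\Rcal_T=o(T)\big)\le\exp\Big(-2\lambda\Tr\big[E^\top\Sigma_\varepsilon^{-1}E\,(I+KK^\top)\big]\Big).
\]
\end{proposition}
\begin{proof}
On this event the state differs by a geometrically decaying term from the state that the constant rule $K$ generates with the same shocks. So $X_t/t\to\Sigma(K)\succ0$ and $W_t/t\to0$, and Lemma~\ref{lem:frozen} applies. The proof of Theorem~\ref{thm:converse} identifies the limiting error as $E$. Hence eventually $S_t(K)=E\big(U_t(K)+\lambda(I+KK^\top)\big)$. Because $K$ is deterministic,
\[
\exp\Big(2\Tr\big[E^\top\Sigma_\varepsilon^{-1}\big(S_t(K)-EU_t(K)\big)\big]\Big)
\]
is a Gaussian exponential martingale starting at one. On the event it reaches the reciprocal of the stated bound. Ville's maximal inequality completes the proof.
\end{proof}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part II: Teaching Agents with Unknown Priors}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

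\section{One Policy for All Priors}\label{sec:unknown}
A designer who does not know the priors cannot cancel them, and must supply enough variation to outweigh them. By \eqref{eq:self}, however, more than logarithmic variation would teach the truth. We obtain the logarithmic amount by moving the rule back and forth at lucky dyadic dates.

\begin{theorem}[Prior-free implementation]\label{thm:free}
Let Assumption~\ref{ass:learn} hold, let $K^\circ$ be a regular self-confirming rule, and let $\eta>0$. There is a policy that does not depend on the priors, makes at most $\log_2T$ reforms up to $T$, and converges to a self-confirming rule $K_\infty$ within $\eta$ of $K^\circ$, with the following property. For every profile of priors, almost surely
\[
\hat F_{t,i}\to F(K_\infty),\qquad\hat B_{t,i}\to B+E(K_\infty),\qquad\Rent_{t,i}\to0\qquad\text{for all }i,
\]
and $\Rcal_T\log^2T/T$ is bounded in probability.
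\end{theorem}
\begin{proof}
\emph{Step 1 (the policy).} Fix a small $\rho\in(0,1)$. Call $j\ge1$ \emph{lucky} if $\|Y_j-[I\ 0]\|<\rho$ and $\|X_{t_j}\|\le\mu t_j$. In block $j$ the designer uses $\bar K_j=K[L_j]$, starting from $L_0=L^\circ$. Let $\bar S_j,\bar U_j,\bar V_j$ be the values of $S_t(\bar K_j),U_t(\bar K_j),V_t(\bar K_j)$, which are constant for $t_j\le t\le t_{j+1}$. Put
\[
E_j=E(\bar K_j),\qquad M_j=\bar S_j-E_j\bar U_j,
\]
so that $M_0=0$. If $j$ is not lucky, set $L_j=L_{j-1}$, which leaves all these matrices unchanged. If $j$ is the $m$th lucky index, set
\[
H_j=M_{j-1}+(-1)^m\rho I,\qquad L_j=L_{j-1}+H_j^\top/\sqrt{t_j}.
\]

\emph{Step 2 (the mismatch stays bounded).} We show by induction that, for small $\rho$, the $m$th lucky index $j$ satisfies
\begin{equation}\label{eq:ind}
\|M_j+(-1)^m\rho I\|\le\rho/2 .
\end{equation}
Assume this at all earlier lucky indices. The first $H$ is $-\rho I$, and each later one up to $H_j$ is within $\rho/2$ of $\pm2\rho I$. Their singular values therefore lie in $[\rho,3\rho]$. In particular $\|L_j-L^\circ\|\le3\rho\sum_{l\ge1}2^{-l/2}<8\rho$, so $\bar K_j\in\Kcal$ for small $\rho$.

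In the rest of this step, constants are deterministic and independent of $j$ and $\rho$. The matrix $\Delta_j=\sqrt{t_j}(\bar K_j-\bar K_{j-1})$ is $O(\rho)$ and has $s$-block $H_j^\top$. From the definitions,
\begin{align*}
\bar S_j&=\bar S_{j-1}-Y_j\Delta_j^\top,\\
\bar V_j&=\bar V_{j-1}-\Delta_jX_{t_j}/\sqrt{t_j},\\
\bar U_j&=\bar U_{j-1}-(\bar V_{j-1}\Delta_j^\top+\Delta_j\bar V_{j-1}^\top)/\sqrt{t_j}+\Delta_jX_{t_j}\Delta_j^\top/t_j .
\end{align*}
Summing the second identity over lucky indices gives $\bar V_j=O(\rho\sqrt{t_j})$. The third then gives $\bar U_j-\bar U_{j-1}=O(\rho^2)$ and $\bar U_j=O(\rho^2j)$. Also $E_j-E_{j-1}=O(\rho2^{-j/2})$ and $Y_j\Delta_j^\top=H_j+O(\rho^2)$. Thus
\begin{align*}
M_j&=M_{j-1}-Y_j\Delta_j^\top-E_j(\bar U_j-\bar U_{j-1})-(E_j-E_{j-1})\bar U_{j-1}\\
&=-(-1)^m\rho I+O(\rho^2).
\end{align*}
This proves \eqref{eq:ind} once $\rho$ is small, and we now fix such a $\rho$. The policy is dyadic, and its increments are summable, so it converges in $\Kcal$.

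\emph{Step 3 (variation accumulates).} Let $l_0$ be an index from which the bounds of Lemma~\ref{lem:luck}(i) hold. For a unit vector $v$ put $\alpha_l=(\bar K_l-\bar K_j)^\top v$, so that $\alpha_j=0$. With $\Delta_l=0$ at indices that are not lucky,
\[
|\Delta_l^\top v|^2=t_l|\alpha_l-\alpha_{l-1}|^2\le2t_l|\alpha_l|^2+4t_{l-1}|\alpha_{l-1}|^2.
\]
Consequently
\[
v^\top\bar U_jv=\sum_{l<j}\alpha_l^\top(X_{t_{l+1}}-X_{t_l})\alpha_l\ \ge\ \frac1\mu\sum_{l_0\le l\le j}t_l|\alpha_l|^2\ \ge\ \frac1{6\mu}\sum_{l_0<l\le j}|\Delta_l^\top v|^2 .
\]
At each lucky $l$ we have $|\Delta_l^\top v|\ge|H_lv|\ge\rho$. By Lemma~\ref{lem:luck}, lucky indices have lower density at least some deterministic $q>0$. So $\bar U_j\succeq cjI$ for all large $j$, with $c>0$ deterministic.

\emph{Step 4 (estimates).} Take any prior $(\lambda,\theta_0)$ and $t$ in a late block $j$. Apply \eqref{eq:normal} with $K=\bar K_j$ and $E=E_j$. We have $X_t\succeq t_jI/(2\mu)$. The prior adds a positive semidefinite matrix to the Gram matrix of $[x_k;N_Kz_k]$, and Schur complements are monotone. Hence, for large $j$,
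\[
\tilde U-\tilde V\tilde X^{-1}\tilde V^\top\succeq\bar U_j-\bar V_jX_t^{-1}\bar V_j^\top\succeq\tfrac12cjI .
\]
For the right side of \eqref{eq:normal}, Step~2 gives
\begin{gather*}
\tilde S-E_j\tilde U=O(1+\lambda+\lambda\|D\|),\qquad \tilde V\tilde X^{-1/2}=O(1+\sqrt\lambda),\\
\tilde W\tilde X^{-1/2}=O\big(\|W_t\|/\sqrt{t_j}+\sqrt\lambda\|D\|\big).
\end{gather*}
Therefore
\begin{equation}\label{eq:err}
\|\hat B_t-B-E_j\|\le\frac{c_1(1+\lambda)}{j}\Big(1+\|D\|+\frac{\|W_t\|}{\sqrt{t_j}}\Big)\qquad\text{for }j\ge j_0.
\end{equation}
Here $c_1$ is deterministic, $j_0$ is almost surely finite, and neither depends on the prior. The bound tends to zero because $Z_j^2=o(j)$. The second line of \eqref{eq:normal} now gives $G_t=O((1+Z_j)/\sqrt{t_j})$. So the estimates converge as claimed.

\emph{Step 5 (rent).} Fix the priors. By \eqref{eq:local}, in all late blocks $\Rent_{t,i}\le c_2(1+Z_j^2)|x_t|^2/j^2$, with $c_2$ deterministic. This tends to zero, since $|x_t|^2=O(j)$ and $Z_j^2=o(j)$. Summing with Lemma~\ref{lem:luck}(i) gives
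\[
\Rcal_T\le\xi+c_3\sum_{1\le j\le\log_2T}(1+Z_j^2)\,2^j/j^2,
\]
with $\xi$ almost surely finite and $c_3$ deterministic. By Lemma~\ref{lem:luck}(ii) the sum has expectation $O(T/\log^2T)$, and Markov's inequality finishes the proof.
\end{proof}

\section{The Price of Not Knowing the Priors}\label{sec:price}
The rate in Theorem~\ref{thm:free} cannot be improved, even if only one agent's prior is in doubt and it has only two possible values. Since agents obey, a given policy generates the same path under both.

\begin{theorem}[Matching lower bound]\label{thm:lower}
Under Assumption~\ref{ass:learn}, fix any policy, a profile of priors, an agent $i$ and a vector $w\neq0$. Form a second profile by adding $w$ to the column of $\theta_{0,i}$ that multiplies $a_i$. Let $\Rcal_T$ and $\Rcal_T'$ be the two cumulative rents. Almost surely, if the path settles at a rule $K_\infty$ with $\beta_i(K_\infty)\ne Be_i$, then
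\[
\liminf_{T\to\infty}\ \frac{\log^2T}{T}\,(\Rcal_T+\Rcal_T')>0 .
\]
If in addition the path has finitely many reforms, then $\liminf_T(\Rcal_T+\Rcal_T')/T>0$.
\end{theorem}
\begin{proof}
Let $v=[0;0;e_i]\in\R^{3n}$ and $\nu_t=v^\top\Lambda_{t,i}^{-1}v$. Let $\hat b_t,\hat b_t'$ be the two estimates of the own effect. The ridge formula and \eqref{eq:self} give
\[
\hat b_t'-\hat b_t=\lambda_i\nu_tw,\qquad|\hat b_t-Be_i|^2=O(\nu_t\log t).
\]
Put $g=|\beta_i(K_\infty)-Be_i|>0$ and $\omega_t=\max\{|\hat b_t-\beta_i(K_t)|,|\hat b'_t-\beta_i(K_t)|\}$. For large $t$, either $\omega_t\ge g/3$ or $|\hat b_t-Be_i|\ge g/3$. In the second case $\nu_t$ is at least a constant multiple of $1/\log t$. Since always $2\omega_t\ge\lambda_i\nu_t|w|$, in both cases $\omega_t\ge c/\log t$ for some $c>0$.

Apply Lemma~\ref{lem:reveal} to both priors. The intersection of the two sets of dates has lower density at least $1/2$. At every late date in it, \eqref{eq:reveal} shows that one of the two rents is at least $c'/\log^2t$. Summing proves the first claim.

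With finitely many reforms, let $y=N_{K_\infty}^\top e_i$. Then $y^\top v=1$, and $y^\top\Lambda_{t,i}y$ is eventually constant. By Cauchy--Schwarz, $\nu_t\ge1/(y^\top\Lambda_{t,i}y)$. So $\omega_t$ is bounded away from zero, and the same argument gives linear rent.
\end{proof}

A nondegenerate self-confirming rule that is not a Markov BCE has $\beta_i\ne Be_i$ for some $i$, so the theorem applies to it. The prior-free policy is also as fast as possible on the logarithmic scale.

\begin{proposition}[Time needed to instil an error]\label{prop:time}
Let $r>0$ and suppose $\|E(K)\|>r$ on $\Kcal$. For an agent with prior $(\lambda,\theta)$, let $T_\lambda$ be the first date with $\|\hat B_t-B\|\ge r$. There are constants $c,c'>0$ such that, as $\lambda\to\infty$:
\begin{enumerate}
\item[(i)] $\Pr(T_\lambda\le e^{c\lambda})\to0$, uniformly over all policies with values in $\Kcal$;
\item[(ii)] $\Pr(T_\lambda\le e^{c'\lambda})\to1$ under the policy of Theorem~\ref{thm:free}.
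\end{enumerate}
\end{proposition}
\begin{proof}
(i) Let $\lambda\ge1$. The common contraction bounds $\E|z_t|^2$ uniformly, so $\sum_{t\le T}|z_t|^2\le T^2$ with probability $1-O(1/T)$. Use \eqref{eq:aps} with $p=1/T$ and \eqref{eq:ridge} with $D=0$. With probability $1-O(1/T)$ we get $\lambda\|\hat\theta_t-\theta\|^2\le c_4\log T$ for all $t\le T$, where $c_4$ is deterministic. Take $T=e^{c\lambda}$ with $c<r^2/c_4$.

(ii) By compactness, $\|E(K)\|\ge r+r'$ on $\Kcal$ for some $r'>0$. At a lucky index $\|Y_j\|\le2$. So there is $c_5$ such that \eqref{eq:err}, at $t=t_j$, is below $r'$ for every lucky $j\ge\max\{j_0,c_5\lambda\}$. Lucky indices have lower density at least $q$. Almost surely, therefore, one lies in $[c_5\lambda,2c_5\lambda/q]$ for all large $\lambda$.
\end{proof}

\section{A Worked Example: Evacuation}\label{sec:example}
We adapt the evacuation setting of \cite{sezer}. Two zones face pressure $y_i=s_i+\gamma_i$, the sum of a backlog and a fresh hazard. Each chooses an egress rate $a_i$, which congests the other zone:
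\[
u_i=2y_ia_i-a_i^2-\tfrac5{16}a_j^2,\qquad s_{t+1,i}=\tfrac23y_{t,i}-\tfrac14a_{t,i}+\varepsilon_{t,i}.
\]
Thus $\Phi=I$, $A=C=\frac23I$ and $B=-\frac14I$. Take $\delta=\frac45$ and $\Sigma_\gamma=\Sigma_\varepsilon=\frac12I$. The designer maximises the long-run average of $u_1+u_2$.

\textbf{The first best.} For scalars $y$ and $a$,
\[
2ya-\tfrac{21}{16}a^2=y^2-\big(\tfrac23y-\tfrac14a\big)^2-\tfrac54\big(a-\tfrac23y\big)^2 .
\]
The innovation in $y_i$ has variance one, so stationary welfare equals $2-\frac54\E|a-\frac23y|^2$. The first best is $K^\circ=\frac23[I\ I]$, with welfare $2$. Under it $F^s=F^\gamma=\frac12I$ and $\delta\Pi_1=\diag(\frac89,-\frac5{36})$, and symmetrically for zone~2. In particular $K^\circ$ is nondegenerate.

\textbf{Known dynamics.} At $K^\circ$ and the true own effect, the $s$-block of $h_i$ is $\frac29e_i^\top$: each zone wants to respond more strongly than recommended. With an observed state, this block must vanish for every stable, stationary, obedient linear-Gaussian policy, randomised or not, as one sees by averaging the first-order condition given $s$. The block is a continuous function of $K^s$ alone. So all such policies keep $K^s$ a fixed distance from $\frac23I$. Their welfare loss is at least $\frac58\|K^s-\frac23I\|^2$, which is bounded away from zero. For instance, there is a symmetric Markov BCE $a=ky$ with $k\approx0.90$ and welfare about $1.84$.

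\textbf{Learning agents.} Formula \eqref{eq:beta} gives $\beta_i(K^\circ)=-\frac34e_i$, and then $\varphi_i=\frac12>0$. By Proposition~\ref{prop:char}(ii), $K^\circ$ is a regular self-confirming rule. Theorem~\ref{thm:one} therefore delivers welfare arbitrarily close to $2$ with logarithmic cumulative rent. Each zone comes to believe that egress drains its backlog about three times as fast as it does, while its forecasts along the path become correct.

Suppose both zones start at the truth with $\lambda=1$. If the final rule must be exactly $K^\circ$, Proposition~\ref{prop:fixed} bounds the probability of sublinear rent by $e^{-34/9}<0.023$. Any positive tolerance around $K^\circ$ raises that probability to one.

\section{Conclusion}
We asked which model of the dynamics an informed designer can teach to obedient least-squares agents. Part~I showed that, with known priors, one small reform brings the agents to beliefs that support a rule near any regular self-confirming target, at logarithmic cumulative rent. Among settling policies, sublinear rent requires a self-confirming limit, up to the boundary of the second-order condition. A logarithmic rent is therefore no evidence that the agents have learned the dynamics, or that the recommendations are truly obedient.

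Part~II showed that uncertainty about the priors leaves these targets within reach but raises the optimal rent, among settling policies, to order $T/\log^2T$ whenever a false belief is needed. Both parts assume that agents obey along the path. What can be taught to agents who act on every perceived gain remains open.

\begin{thebibliography}{99}
\bibitem{kg} E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6), 2011.
\bibitem{bm} D.~Bergemann and S.~Morris. Bayes correlated equilibrium and the comparison of information structures in games. \emph{Theoretical Economics}, 11(2), 2016.
\bibitem{sezer} F.~Sezer. Markov information processes. arXiv:2607.04308, 2026.
\bibitem{zhang} B.~H. Zhang, G.~Farina, I.~Anagnostides, F.~Cacciamani, S.~McAleer, A.~Haupt, A.~Celli, N.~Gatti, V.~Conitzer and T.~Sandholm. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221, 2023.
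\bibitem{linchen} T.~Lin and Y.~Chen. Generalized principal-agent problem with a learning agent. arXiv:2402.09721, 2024.
\bibitem{zhuhan} Q.~Zhu and Z.~Han. Learning, misspecification, and cognitive arbitrage in linear-quadratic network games. arXiv:2603.17157, 2026.
\bibitem{fl} D.~Fudenberg and D.~K. Levine. Self-confirming equilibrium. \emph{Econometrica}, 61(3), 1993.
\bibitem{sargent} T.~J. Sargent. \emph{The Conquest of American Inflation}. Princeton University Press, 1999.
\bibitem{bv} V.~Borkar and P.~Varaiya. Adaptive control of Markov chains, I: Finite parameter set. \emph{IEEE Transactions on Automatic Control}, 24(6), 1979.
\bibitem{lr} T.~L. Lai and H.~Robbins. Iterated least squares in multiperiod control. \emph{Advances in Applied Mathematics}, 3(1), 1982.
\bibitem{kky} T.~Kaji, M.~Kandori and Y.~Yamamoto. Persistent misperception with correctly specified models, Part I: General smooth policy. arXiv:2611.39026, 2026.
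\bibitem{lw} T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Annals of Statistics}, 10(1), 1982.
\bibitem{khamaru} K.~Khamaru, Y.~Deshpande, T.~Lattimore, L.~Mackey and M.~J. Wainwright. Near-optimal inference in adaptive linear regression. arXiv:2107.02266, 2021.
\bibitem{lattimore} T.~Lattimore. A lower bound for linear and kernel regression with adaptive covariates. \emph{Conference on Learning Theory}, PMLR 195:2095--2113, 2023.
\bibitem{aps} Y.~Abbasi-Yadkori, D.~P\'al and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. \emph{Advances in Neural Information Processing Systems}, 24, 2011.
\bibitem{spiegler} R.~Spiegler. Placebo reforms. \emph{American Economic Review}, 103(4), 2013.
\bibitem{kss} J.~B. Kadane, M.~J. Schervish and T.~Seidenfeld. Reasoning to a foregone conclusion. \emph{Journal of the American Statistical Association}, 91(435), 1996.
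\end{thebibliography}

\end{document}
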